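\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Uncoded PIR with Colluding Servers: Asymptotic Capacity and the Suboptimality of Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $F$ files from $N$ servers that each hold an uncoded fraction $t/N$ of the data, where $t$ is an integer and any $T$ servers may collude. For $T=1$, capacity is achieved by projecting the system onto replicated systems of $t$ servers and solving these separately. We prove that for every $T<t$ the capacity tends to $1-T/t$ as $F\to\infty$, uniformly in $N$, so projection is optimal in the limit. The converse covers all uncoded placements and all one-round protocols, linear or not. We then prove that for $2\le T<t<N$, projection is suboptimal for every finite $F\ge2$. For fixed parameters in this range, the capacity exceeds its limit by $\Theta(1/F)$, whereas the excess is exponentially small if $T=1$ or $t=N$. Finally, for two files we show that the capacity equals that of full replication, $N/(N+T)$, if and only if $t\ge N-T+1$. Our main construction uses low-rank matrices supported on a tactical configuration, which look uniformly random to any $T$ servers.
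\end{abstract}

\section{Introduction}

A PIR protocol lets a user download a file from a group of servers while hiding which file is wanted \cite{chor}. Its download cost is the expected number of symbols received per symbol of that file. The reciprocal of the optimal cost is the capacity. The basic capacity theorem \cite{sj17} assumes that every server holds every file and that no two servers compare their queries. Each assumption has been removed on its own. This paper concerns what happens when both are removed and storage remains uncoded.

\noindent{\em Previous work.}
For $N$ replicated servers of which any $T$ may collude, Sun and Jafar \cite{sj18} showed that the optimal cost is $\sum_{i<F}(T/N)^i$. For non-colluding servers that store an uncoded fraction $t/N$ of the data, Attia, Kumar and Tandon \cite{attia} showed that it is $\sum_{i<F}t^{-i}$. Woolsey, Chen and Ji \cite{woolsey}, Zhu \emph{et al.} \cite{zhu}, and Shrivastava and Sarvepalli \cite{ss} attained the latter cost with few subfiles.

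Our starting point is \cite{ss}. There, a tactical configuration assigns each subfile to $t$ servers, and each subfile is retrieved by its own run of a replicated protocol. We call this method \emph{projection}. It applies equally well under collusion, if one uses the protocol of \cite{sj18}, and then costs
\begin{equation}
1+\frac Tt+\dots+\Big(\frac Tt\Big)^{F-1}. \label{eq:proj}
\end{equation}
This is optimal when $T=1$ and when $t=N$, so it is the natural candidate in general. But as $F\to\infty$, the results above only place the optimal cost between $\max\{t/(t-1),N/(N-T)\}$ and $t/(t-T)$. We know of no published converse that closes this gap.

Collusion has been studied at length for MDS coded storage \cite{fghk,sjmds,holzbaur,sunzhang}. Jia and Jafar \cite{jj} treat systems in which whole files are assigned to sets of servers. Neither model includes ours, in which one file is scattered over many overlapping sets and an answer may mix all of its parts.

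\noindent{\em Contributions.}
We prove the following for one-round protocols with perfect privacy and zero error.
\begin{enumerate}
\item For $T<t$, the capacity tends to $1-T/t$ as $F\to\infty$, even if $N$ grows arbitrarily with $F$. Projection over any tactical configuration attains the limit.
\item For $2\le T<t<N$ and every $F\ge2$, the optimal cost is strictly below \eqref{eq:proj}. For fixed $N,t,T$ in this range it equals $t/(t-T)-\Theta(1/F)$.
\item For $F=2$, the optimal cost is at most $1+T/\min\{N,t+T-1\}$. It equals the replicated cost $1+T/N$ exactly when $t\ge N-T+1$.
\end{enumerate}
We do not determine the constant in the $\Theta(1/F)$ term.

Two ideas come from earlier work. Queries that look alike to any $T$ servers but have different global ranks were used for coded storage in \cite{sjmds}. Averaging a converse over orderings of the servers is from \cite{attia}. That converse reveals a subfile as soon as one of its servers has appeared. Ours waits for the $T$th.

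Section~\ref{sec:model} gives the model. Section~\ref{sec:prot} presents the protocols and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:perf} combines them, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

We write $[n]=\{1,\dots,n\}$, and $B+n$ for $B\cup\{n\}$. A set used as a subscript denotes the corresponding tuple.

\subsection{Setup for PIR}

There are $F\ge2$ files $W_1,\dots,W_F$, each of $L$ symbols. All symbols are independent and uniform on a finite alphabet, and entropy is measured in symbols.

An \emph{uncoded placement} partitions $W_f$ into subfiles $W_{f,S}$, one for each nonempty $S\subseteq[N]$. Subfiles may be empty, and their lengths may depend on $f$. We call $S$ the \emph{label} of $W_{f,S}$. Server $n$ stores $Z_n$, the collection of subfiles whose label contains $n$, and may hold at most $tFL/N$ symbols, where $t\in[N]$. With $\alpha_S=\frac1{FL}\sum_f|W_{f,S}|$, this implies
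\begin{equation}
\sum_S\alpha_S=1,\qquad \sum_S|S|\,\alpha_S\le t. \label{eq:storage}
\end{equation}
The second sum is the \emph{average replication}. Our lower bounds use only \eqref{eq:storage}. In our constructions, every server stores the same fraction of every file.

To retrieve $W_\theta$, the user draws finite-valued queries $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$ independently of the files. The answer $A_n$ is a fixed function of the query to server $n$ and of $Z_n$. Its length is determined by that query. We put $A=A_{[N]}$ and require:
\begin{itemize}
\item \emph{Recovery:} $H(W_\theta\mid A,Q^{[\theta]})=0$.
\item \emph{Privacy:} for $|R|\le T$, the law of $Q_R^{[\theta]}$ does not depend on $\theta$.
\end{itemize}
Let $d_n$ be the expected length of $A_n$, and let $d(R)=\sum_{n\in R}d_n$. The download cost is $D=d([N])/L$. Its infimum over alphabets, file lengths, placements and protocols is $D^*=D^*(F,N,t,T)$, and the capacity is $1/D^*$. For $s>T$ put
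\[
g(s)=\frac{s}{s-T},\qquad g_F(s)=g(s)\big(1-(T/s)^F\big).
\]
Thus \eqref{eq:proj} equals $g_F(t)$.

\begin{theorem}[Attia et al.\ \cite{attia}; Sun and Jafar \cite{sj18}]\label{th:known}
Let $T<t$. If $T=1$ or $t=N$, then $D^*=g_F(t)$.
\end{theorem}

\subsection{Designs}

A tactical configuration is a family of blocks of equal size in which every point lies in the same number of blocks. As in \cite{ss}, blocks correspond to servers and points to parts of a file. We need one such family.

\begin{definition}[Cyclic configuration]
For $1\le T\le s$, points and servers are both indexed by $\mathbb Z_s$. Server $n$ holds the points $n,n+1,\dots,n+s-T$.
\end{definition}

Each server lacks $T-1$ points, and each point is absent from $T-1$ servers. Moreover, for $1\le j\le T$,
\begin{equation}
\text{any $j$ servers hold at least $s-T+j$ points.} \label{eq:hall}
\end{equation}
This is clear if they hold all points. Otherwise, cut the cycle at a point they all lack. Their blocks become $j$ distinct intervals of length $s-T+1$ on a line, which gives \eqref{eq:hall}.

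\section{PIR Protocols from Designs}\label{sec:prot}

We show that when $T\ge2$, a group of $s$ servers can drop part of its data at no cost in download. The freed space can then be spent on larger groups. In this section the alphabet is $\Fq$, and $o(1)$ refers to $q\to\infty$ with all other parameters fixed. Two laws are \emph{close} if their total variation distance is $o(1)$.

\subsection{Two tools}

Fix $d\ge1$, and give each point of the cyclic configuration $d$ coordinates of $\Fq^{sd}$. Let $E_n$ be the subspace supported on the points held by server $n$. We consider $sd\times sd$ matrices $M$ made of $s$ row blocks $M_n$, each with $d$ rows in $E_n$.

Under the \emph{uniform law}, all rows are independent and uniform in their spaces $E_n$. Under the \emph{low-rank law}, we first choose a uniformly random subspace $X\subseteq\Fq^{sd}$ of dimension $Td$. The rows of each $M_n$ are then independent and uniform in $X\cap E_n$. In particular, $\operatorname{rank}M\le Td$.

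\begin{lemma}\label{lem:lowrank}
For any set $R$ of $T$ servers, the two laws of $M_R$ are close. Under either, $\operatorname{rank}M_R=Td$ with probability $1-o(1)$.
\end{lemma}
\begin{IEEEproof}
Call $M_R$ good if its restriction to every set of $T$ points is invertible. By \eqref{eq:hall}, any $j$ servers of $R$ hold at least $j$ of any given $T$ points. Hall's theorem therefore matches $R$ to those points. Placing identity blocks on the matching shows that the corresponding determinant is a nonzero polynomial of degree $Td$ in the free entries. (This is the usual argument for sparse MDS generator matrices; see \cite{dau}.) By the Schwartz--Zippel lemma, a uniform $M_R$ is good with probability $1-o(1)$.

If $X_0$ is the row space of a good matrix, then $X_0$ projects onto the coordinates of any $T-1$ points. Hence $\dim(X_0\cap E_n)=d$ for all $n$. There are $(1+o(1))q^{T(s-T)d^2}$ choices of $X$. So under the low-rank law, each good matrix has probability
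\[
(1-o(1))\,q^{-T(s-T)d^2}q^{-Td^2}.
\]
Its probability under the uniform law is $q^{-T(s-T+1)d^2}$. Both claims follow.
\end{IEEEproof}

Call a query tuple \emph{$\theta$-decodable} if its answers determine $W_\theta$ for all file contents. The next lemma removes small defects in privacy and recovery. It is similar in spirit to the repair of almost $k$-wise independent laws in \cite{agm}.

\begin{lemma}\label{lem:exact}
Fix a placement and answer lengths $d_n$. Suppose that for all large $q$ there are query laws $P^1,\dots,P^F$ such that
\begin{enumerate}
\item a tuple drawn from $P^\theta$ is $\theta$-decodable with probability $1-o(1)$;
\item for $|R|\le T$, their marginals on $R$ are pairwise close.
\end{enumerate}
Then this placement admits protocols with exact recovery, exact privacy and cost $\sum_nd_n/L+o(1)$.
\end{lemma}
\begin{IEEEproof}
Introduce a query $*$ that asks a server for all its content. For ordinary queries $a_R$, let $(a_R,*)$ be the tuple that is $*$ outside $R$. Call $a_R$ \emph{safe} if $(a_R,*)$ is $\theta$-decodable for every $\theta$.

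If $a$ is $\theta$-decodable, so is $(a_R,*)$. By the two hypotheses, for $|R|\le T$ the restriction $a_R$ is therefore safe with probability $1-o(1)$ under every $P^\theta$. Let $\nu^\theta$ be the measure $P^\theta$ restricted to those $\theta$-decodable tuples whose restrictions to at most $T$ servers are all safe. This removes mass $o(1)$.

For ordinary $a_R$, let $\nu^\theta_R(a_R)$ be the mass of the tuples that agree with $a_R$ on $R$. Process the sets with $|R|\le T$ in order of decreasing size, ending with $\emptyset$. At the step for $R$, for every $\theta$ and $a_R$, add mass
\[
\max_{\theta'}\nu_R^{\theta'}(a_R)-\nu_R^\theta(a_R)
\]
to $\nu^\theta$ at $(a_R,*)$. This makes $\nu_R^\theta$ independent of $\theta$. It changes $\nu^\theta_{R'}$ only for $R'\subseteq R$, so earlier steps are not undone.

The mass added to $\nu^\theta$ is at most $\sum_{\theta'}\|\nu_R^{\theta'}-\nu_R^\theta\|_1$. This is $o(1)$ by induction, because the number of steps does not depend on $q$. Also by induction, every $a_R$ that receives mass is a restriction of a tuple retained at the start, for some $\theta'$. It is therefore safe, and recovery is exact.

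The last step equalizes the total masses, which are $1+o(1)$, and we normalize. Let $R\subseteq R_0$ with $|R_0|\le T$. By inclusion--exclusion, the probability of seeing $a_R$ on $R$ and $*$ on $R_0\setminus R$ is
\[
\sum_{R\subseteq R'\subseteq R_0}(-1)^{|R'\setminus R|}\sum_{a_{R'\setminus R}}\nu^\theta_{R'}(a_{R'}).
\]
This does not depend on $\theta$, so privacy is exact. The added tuples have probability $o(1)$ and bounded download.
\end{IEEEproof}

\subsection{Proposed PIR protocols}

Each protocol runs on $s$ servers. A query is a matrix that the server applies to the symbols it stores. Stacking the queries gives one column for each symbol, and this column is zero on the servers that lack the symbol. A symbol held by all $s$ servers is called \emph{common}. Random choices are independent unless stated otherwise.

\begin{algorithm}
\caption{Many files: $s>T$ and $(s-T)(F-1)\ge s$}\label{alg:many}
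\begin{algorithmic}[1]
\STATE Put $d=F-1$ and $L=(s-T)d$. Store $s$ symbols of each file, one per point, by the cyclic configuration. Make the other $L-s$ symbols common.
\STATE Give each server $d$ rows. Each point carries $d$ undesired symbols. Take the $sd$ columns of these symbols to be a matrix $M$ drawn from the low-rank law.
\STATE For each undesired common symbol, draw a uniform column from the column space $\cC$ of $M$.
\STATE For each symbol of $W_\theta$, draw a uniform column supported on the servers that store it.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Two files: $s\ge T$}\label{alg:two}
\begin{algorithmic}[1]
\STATE Put $d=1$ and $L=s$. Store both files by the cyclic configuration.
\STATE Draw $M^{(\theta)}$ from the uniform law and $M^{(3-\theta)}$ from the low-rank law.
\STATE Servers $1,\dots,T$ return both $M^{(1)}_nW_1$ and $M^{(2)}_nW_2$. Every other server returns the sum of these two symbols.
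\end{algorithmic}
\end{algorithm}

The third protocol modifies that of \cite{sj18}. For each nonempty $K\subseteq[F]$, every server has
\[
m_K=F(s-T)^{|K|-1}T^{F-|K|}\ge F
\]
rows of \emph{type} $K$, which involve only the files in $K$. If $\theta\notin K$, then $sm_K=T(m_K+m_{K+\theta})$. For each such nonempty $K$, let $\cC_K$ be an MDS code of dimension $sm_K$ whose coordinates are the rows of types $K$ and $K+\theta$ on all servers.

\begin{algorithm}
\caption{Any number of files: $s>T$}\label{alg:any}
\begin{algorithmic}[1]
\STATE Put $L=Fs^F$. Omit the first symbol of each file from servers $1,\dots,T-1$. Make all other symbols common.
\STATE For each symbol of a file $f\ne\theta$, and each $K$ with $f\in K$ and $\theta\notin K$, fill the rows of types $K$ and $K+\theta$ with a uniform word of $\cC_K$. For the first symbol, use a uniform word among those vanishing on servers $1,\dots,T-1$.
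\STATE For each symbol of $W_\theta$, put uniform entries in all rows whose type contains $\theta$ and whose server stores the symbol.
\STATE For each $n$ and $K$, multiply the rows of type $K$ at server $n$ by a secret uniform $G_{n,K}\in GL(m_K,q)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and privacy of the proposed protocols}

We say that $(\rho,D)$ is \emph{attainable on $s$ servers} if some placement on $s$ servers, identical for all files and of average replication $\rho$, admits protocols of cost $D+o(1)$.

\begin{theorem}[Saving storage]\label{th:save}
The following pairs are attainable on $s$ servers.
\begin{enumerate}
\item[(a)] If $s>T$ and $(s-T)(F-1)\ge s$:
\[
\Big(s-\frac{(T-1)s}{(s-T)(F-1)},\ g(s)\Big).
\]
\item[(b)] If $F=2$ and $s\ge T$: $\big(s-T+1,\ 1+T/s\big)$.
\item[(c)] If $s>T$: $\big(s-(T-1)/(Fs^F),\ g_F(s)\big)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
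In each case we check the hypotheses of Lemma~\ref{lem:exact}. For privacy it suffices to consider sets $R$ of exactly $T$ servers.

(a) Algorithm~\ref{alg:many} omits $s(T-1)$ symbol copies per file and downloads $sd=g(s)L$ symbols. By Lemma~\ref{lem:lowrank}, with probability $1-o(1)$ the space $\cC$ has dimension $Td$ and projects bijectively onto the rows of any $T$ servers.

Given such an $M$, the columns of Step~3 are uniform on $R$. Together with Lemma~\ref{lem:lowrank}, this shows that the queries to $R$ are close to independent uniform matrices. That law does not depend on $\theta$.

To decode, reduce the vector of answers modulo $\cC$. This removes all undesired symbols and leaves a space of dimension $(s-T)d=L$. A desired column is forced to vanish on at most $T-1$ servers, and $\cC$ projects onto their rows. Hence the column is uniform modulo $\cC$. The $L$ desired columns thus form a basis of the quotient with probability $1-o(1)$.

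(b) Algorithm~\ref{alg:two} downloads $s+T$ symbols. By Lemma~\ref{lem:lowrank}, the queries to $R$ are close to uniform. With probability $1-o(1)$, the rows of $M^{(3-\theta)}$ at servers $1,\dots,T$ span all its rows. The user can then cancel the undesired term in every sum and obtain $M^{(\theta)}W_\theta$. The diagonal entries of $M^{(\theta)}$ are free, so its determinant is a nonzero polynomial. It is therefore invertible with probability $1-o(1)$.

(c) Algorithm~\ref{alg:any} omits $T-1$ symbol copies per file. Its download is
\[
s\sum_Km_K=sF\,\frac{s^F-T^F}{s-T}=g_F(s)L .
\]
The user first undoes the matrices $G_{n,K}$. For $\theta\notin K$, the answers of type $K$ are $sm_K$ coordinates of a word of $\cC_K$, so they determine it. The other coordinates of this word are the undesired terms in the answers of type $K+\theta$. Cancelling them leaves $s\sum_{K\ni\theta}m_K=L$ equations in $W_\theta$. Their first column is nonzero with probability $1-o(1)$, and the other columns are uniform. So the system is invertible with probability $1-o(1)$.

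The rows of any $T$ servers form an information set of each $\cC_K$. On $R$, the columns of all but the first symbols are therefore uniform in the rows where they may be nonzero. After Step~4 they remain uniform, and they are independent of the $G_{n,K}$ and of the first columns.

For $n\ge T$, the servers $1,\dots,T-1,n$ also give an information set. So before Step~4, the first columns of the files in $K$ restrict to $|K|$ independent uniform vectors in the block $(n,K)$. Since $|K|\le m_K$, with probability $1-o(1)$ these vectors are linearly independent in every such block. On this event, Step~4 turns each block into a uniform matrix of full column rank, independently over the blocks. The resulting law does not depend on $\theta$.
\end{IEEEproof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $(\rho_1,D_1)$ and $(\rho_2,D_2)$ each be attainable on at most $N$ servers. If $\lambda\in[0,1]$ is rational and $(1-\lambda)\rho_1+\lambda\rho_2\le t$, then $D^*\le(1-\lambda)D_1+\lambda D_2$.
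\end{lemma}
\begin{IEEEproof}
Concatenate copies of the two protocols so that a fraction $\lambda$ of each file is handled by the second. Then concatenate $N$ copies of the result, one for each cyclic shift of the servers. Each server now stores the same fraction of each file, and this fraction is at most $t/N$. Run all copies with independent randomness. A coalition sees at most $T$ queries of each copy, so privacy holds.
\end{IEEEproof}

\subsection{An Example}

Take $N=4$, $t=3$, $T=2$ and two files $a,b\in\Fq^4$. After renumbering, server $n$ lacks $a_n$ and $b_n$. Suppose that $a$ is wanted. One possible low-rank draw asks for
\begin{align*}
v_1&=b_2+2b_3+3b_4, & v_2&=-b_1+b_3+2b_4,\\
v_3&=-2b_1-b_2+b_4, & v_4&=-3b_1-2b_2-b_3.
\end{align*}
Server $n$ also forms a random combination $u_n$ of its three symbols of $a$. The answers are
\[
\begin{array}{cccc}
\hline
\text{Server 1}&\text{Server 2}&\text{Server 3}&\text{Server 4}\\
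\hline
u_1,\ v_1&u_2,\ v_2&u_3+v_3&u_4+v_4\\
\hline
\end{array}
\]
Since $v_3=2v_2-v_1$ and $v_4=3v_2-2v_1$, the user learns $u_1,\dots,u_4$, which almost always determine $a$. Two servers cannot detect the low rank, because almost every pair of rows with their supports extends to such a matrix of rank two. The cost is $6/4=3/2$, as with full replication. Projection costs $5/3$.

\section{Lower Bounds on the Download Cost}\label{sec:lower}

Fix any placement and protocol. From now on, all entropies are conditioned on the queries. Then $H(A_B)\le d(B)$ for every $B$. By privacy, \emph{an expression involving only the files and $A_R$, with $|R|\le T$, has the same value for every request.} We also use the standard fact that $\sum_iI(X_i;Y\mid V)\le I((X_i)_i;Y\mid V)$ when the $X_i$ are independent given $V$.

In this section $R$ ranges over sets with $1\le|R|\le T$. For $C\subseteq[N]\setminus R$, define the family of labels
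\[
\cP(R,C)=\begin{cases}\{R\},&|R|<T,\\ \{S:R\subseteq S,\ S\cap C=\emptyset\},&|R|=T.\end{cases}
\]
Let $V(R,C)$ consist of the subfiles, of all files, whose label meets $C$ or has fewer than $|R|$ elements. No such label lies in $\cP(R,C)$. Put
\[
\phi_\theta(R,C)=H\big(W_{\theta,\cP(R,C)}\mid A_R,V(R,C)\big).
\]
Give each server an independent uniform arrival time in $[0,1]$, and let $B_x$ be the set of servers that have arrived by time $x$.

\begin{lemma}\label{lem:release}
For every $\theta$,
\[
DL\ge\sum_R\int_0^1\frac{|R|\,x^{|R|-1}}{1-x}\,\Ex\,\phi_\theta(R,B_x\setminus R)\,dx .
\]
\end{lemma}
\begin{IEEEproof}
Let the request be $\theta$. Let $Y_B$ consist of the subfiles $W_{\theta,S}$ with $|S\cap B|\ge\min\{T,|S|\}$, and put $U(B)=H(A\mid A_B,Y_B)$. Since $A$ determines $W_\theta$, the chain rule gives, for $n\notin B$,
\[
U(B)=H(A_n\mid A_B,Y_B)+e(B,n)+U(B+n),
\]
where $e(B,n)=H(Y_{B+n}\mid A_{B+n},Y_B)$. By subadditivity, the first terms sum over $n\notin B$ to at least $U(B)$.

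Put $u(x)=\Ex\,U(B_x)$ and $\bar e(x)=\Ex\sum_{n\notin B_x}e(B_x,n)$. Differentiating the polynomial $u$ gives
\begin{align*}
-(1-x)u'(x)&=\Ex\sum_{n\notin B_x}\big(U(B_x)-U(B_x+n)\big)\\
&\ge u(x)+\bar e(x).
\end{align*}
Thus the nonnegative function $u(x)/(1-x)$ has derivative at most $-\bar e(x)/(1-x)^2$. As $u(0)=H(A)\le DL$, we obtain
\begin{equation}
DL\ge\int_0^1\frac{\bar e(x)}{(1-x)^2}\,dx. \label{eq:ode}
\end{equation}

Next, group the subfiles of $Y_{B+n}$ that are not in $Y_B$ by the trace $R=S\cap(B+n)$ of their label. The groups are the families $\cP(R,C)$ with $n\in R\subseteq B+n$ and $C=B\setminus R$.

Fix one group. The answers $A_C$ are functions of $V(R,C)$. Every subfile of $Y_{B+n}$ outside the group also belongs to $V(R,C)$. Indeed, if its label $S$ avoids $C$, then its trace lies in $R$. The trace cannot have size $T$, since $S$ would then be in the group. So $S$ equals its trace and is a proper subset of $R$. Applying the chain rule over the groups and adding conditioning, we get
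\[
e(B,n)\ge\sum_{R:\ n\in R\subseteq B+n}\phi_\theta(R,B\setminus R).
\]
For $n\in R$, the event $B_x\cap R=R\setminus\{n\}$ has probability $x^{|R|-1}(1-x)$ and is independent of $B_x\setminus R$. Substituting in \eqref{eq:ode} proves the lemma.
\end{IEEEproof}

Privacy enters through the next lemma.

\begin{lemma}\label{lem:leak}
Let $\cP\subseteq\cP(R,C)$ and put $\Delta=I(W_{[F],\cP};A_R\mid V(R,C))$. Then $\Delta\le d(R)$, and
\[
\frac1F\sum_\theta\phi_\theta(R,C)\ge L\sum_{S\in\cP}\alpha_S-\frac\Delta F .
\]
\end{lemma}
\begin{IEEEproof}
Clearly $\Delta\le H(A_R)\le d(R)$. Also
\[
\phi_\theta(R,C)\ge|W_{\theta,\cP}|-I(W_{\theta,\cP};A_R\mid V(R,C)).
\]
All $F$ mutual informations may be evaluated under one request. The variables $W_{\theta,\cP}$ are independent given $V(R,C)$, so these terms sum to at most $\Delta$.
\end{IEEEproof}

For $0<\epsilon<1$ and an integer $s\ge1$, put $j=\min\{s,T\}$ and
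\[
w_\epsilon(s)=j\binom sj\int_0^{1-\epsilon}\frac{x^{j-1}(1-x-\epsilon)^{s-j}}{1-x}\,dx .
\]

\begin{theorem}[Converse for any placement]\label{th:converse}
Every protocol satisfies, for all $0<\epsilon<1$,
\begin{align}
\sum_{|S|\le T}\alpha_S&\le\frac{N^{T-1}}F\,D, \label{eq:small}\\
\sum_{|S|>T}\alpha_S\,g(|S|)&\le\Big(1+\frac{N^T}F\Big)D, \label{eq:large}\\
\sum_S\alpha_S\,w_\epsilon(|S|)&\le\Big(1+\frac{T^2\ln(1/\epsilon)}{\epsilon^{T-1}F}\Big)D. \label{eq:uniform}
\end{align}
\end{theorem}
\begin{IEEEproof}
Average Lemma~\ref{lem:release} over $\theta$. Its integrands are nonnegative, so we may discard any terms and any range of $x$. We apply Lemma~\ref{lem:leak} with three choices of $\cP$. Each server lies in at most $N^{T-1}$ sets $R$, so $\sum_Rd(R)\le N^{T-1}DL$.

First take $\cP=\{R\}$. The integral of $x^{|R|-1}/(1-x)$ diverges, so $L\alpha_R\le d(R)/F$. Summing over $R$ gives \eqref{eq:small}.

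Second, keep only the sets with $|R|=T$, and take $\cP=\cP(R,B_x\setminus R)\setminus\{R\}$. For a label of size $s>T$, the coefficient of $L\alpha_S$ is
\begin{equation}
T\binom sT\int_0^1x^{T-1}(1-x)^{s-T-1}dx=g(s). \label{eq:beta}
\end{equation}
The family $\cP$ is empty unless some server outside $R$ has not yet arrived. Hence $\Ex\Delta\le N(1-x)d(R)$. The total error is at most $N\sum_Rd(R)/F$, which gives \eqref{eq:large}.

Third, keep only $x\le1-\epsilon$. Let $\cP_R$ consist of those $S\in\cP(R,B_x\setminus R)$ for which all of $S\setminus R$ arrives after $x+\epsilon$. The coefficient of $L\alpha_S$ is now $w_\epsilon(|S|)$. Let $\Delta_R$ be the corresponding value of $\Delta$, evaluated under request $1$. It depends only on arrival times outside $R$.

Let $J$ be the set of servers that arrive in $(x,x+\epsilon]$, and fix $j\le T$. For the $j$-subsets $R$ of $J$, the conditioning $V=V(R,B_x)$ is the same. Their families $\cP_R$ are disjoint, since $S\in\cP_R$ implies $S\cap J=R$. Therefore
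\begin{align*}
\sum_{R\subseteq J,\,|R|=j}\Delta_R&\le\sum_{R\subseteq J,\,|R|=j}I(W_{[F],\cP_R};A_J\mid V)\\
&\le H(A_J)\le d(J).
\end{align*}
The event $R\subseteq J$ has probability $\epsilon^j$ and is independent of $\Delta_R$. Also $\Ex\,d(J)=\epsilon DL$. Taking expectations gives
\[
\sum_{|R|=j}\Ex\Delta_R\le\epsilon^{1-j}DL .
\]
Multiply by $jx^{j-1}/(F(1-x))$, integrate over $[0,1-\epsilon]$, and sum over $j$. The total error is at most $T^2\epsilon^{1-T}\ln(1/\epsilon)DL/F$, which gives \eqref{eq:uniform}.
\end{IEEEproof}

\begin{remark}
Fix subfile proportions $\alpha_S$, common to all files and supported on labels of size greater than $T$. Projection costs $\sum_S\alpha_Sg_F(|S|)$. By \eqref{eq:large}, the optimal cost for this placement tends to $\sum_S\alpha_Sg(|S|)$. The limit depends on the sizes of the labels and not on how they intersect.
\end{remark}

\section{Capacity and Performance of the Protocols}\label{sec:perf}

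\begin{theorem}[Many files]\label{th:main}
Let $1\le T<t\le N$ and $F\ge2$.
\begin{enumerate}
\item[(a)] For some $c$ that depends only on $t$ and $T$,
\[
0<g(t)-D^*\le\min\Big\{\frac{2g(t)^2N^T}F,\ \frac{c\ln F}{F^{1/T}}\Big\}.
\]
So the capacity tends to $1-T/t$, uniformly in $N$.
\item[(b)] If $T\ge2$ and $t<N$, then $D^*<g_F(t)$. If also $F\ge T+2$, then with $k=t-T$,
\[
g(t)-D^*\ge\frac{T}{k(k+1)}\cdot\frac{(T-1)t}{k(F-1)+(T-1)t}.
\]
\end{enumerate}
In particular, $D^*=t/(t-T)-\Theta(1/F)$ for fixed $N,t,T$ with $2\le T<t<N$.
\end{theorem}
\begin{IEEEproof}
(a) Theorem~\ref{th:save}(c) and Lemma~\ref{lem:lift} give $D^*\le g_F(t)<g(t)$. Now consider any protocol with $D\le g(t)$. The function $g$ is convex on $(T,\infty)$, and its tangent at $t$ is
\[
\ell(s)=\frac{t^2-Ts}{(t-T)^2}.
\]
This line is decreasing, and $\ell(0)=g(t)^2$. By \eqref{eq:storage}, $\sum_S\alpha_S\ell(|S|)\ge g(t)$. We bound $\ell(|S|)$ by $g(|S|)$ when $|S|>T$, and by $g(t)^2$ otherwise. Then \eqref{eq:small} and \eqref{eq:large} give
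\[
g(t)\le D+\frac{g(t)N^T+g(t)^3N^{T-1}}F .
\]
Since $1\le g(t)\le N$, the first bound follows.

For the second bound, we claim that for all sufficiently small $\epsilon$ and all $s\ge1$,
\begin{equation}
w_\epsilon(s)\ge\ell(s)-c'\epsilon\ln(1/\epsilon), \label{eq:claim}
\end{equation}
where $c'$ and the threshold on $\epsilon$ depend only on $t,T$. If $s\le T$, this holds because $w_\epsilon(s)\to\infty$ as $\epsilon\to0$. If $s\ge t^2/T$, it holds because $\ell(s)\le0$. Finitely many values $s>T$ remain. For $y\in[0,1]$ and an integer $r\ge1$ we have
\[
y^r-\max\{y-\epsilon,0\}^r\le r\min\{\epsilon,y\}.
\]
Taking $y=1-x$ and comparing with \eqref{eq:beta} gives
\[
g(s)-w_\epsilon(s)\le T\binom sT(s-T)\,\epsilon\,\big(1+\ln(1/\epsilon)\big).
\]
This proves \eqref{eq:claim}. Now \eqref{eq:uniform} with $\epsilon=F^{-1/T}$ gives the second bound for all large $F$. Increasing $c$ covers the other values of $F$.

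(b) Suppose that $(t-\sigma,D_1)$ is attainable on $t$ servers, with $\sigma>0$ rational. Combine it with Theorem~\ref{th:save}(c) on $t+1\le N$ servers, taking $\lambda=\sigma/(1+\sigma)$ in Lemma~\ref{lem:lift}. The average replication is at most $t$, so
\begin{equation}
D^*\le D_1-\frac\sigma{1+\sigma}\big(D_1-g_F(t+1)\big). \label{eq:mix}
\end{equation}
Theorem~\ref{th:save}(c) supplies $\sigma=(T-1)/(Ft^F)$ and $D_1=g_F(t)>g_F(t+1)$. Hence $D^*<g_F(t)$.

If $F\ge T+2$, then $k(F-1)\ge t$. Theorem~\ref{th:save}(a) then supplies $\sigma=(T-1)t/(k(F-1))$ and $D_1=g(t)$. Since
\[
g(t)-g_F(t+1)\ge g(t)-g(t+1)=\frac T{k(k+1)},
\]
the stated bound follows from \eqref{eq:mix}.
\end{IEEEproof}

\begin{theorem}[Two files]\label{th:two}
Let $F=2$ and $t,T\in[N]$. Then
\[
1+\frac TN\le D^*\le1+\frac T{\min\{N,\,t+T-1\}},
\]
and $D^*=1+T/N$ if and only if $t\ge N-T+1$.
\end{theorem}
\begin{IEEEproof}
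The upper bound is Theorem~\ref{th:save}(b) with $s=\min\{N,t+T-1\}$, followed by Lemma~\ref{lem:lift}. The lower bound is the optimal cost under full replication \cite{sj18}. They agree when $t\ge N-T+1$.

Let $t\le N-T$. For $|R|=T$ and $n\notin R$, under request $1$,
\begin{align*}
DL&\ge L+H(A\mid W_1)\\
&\ge L+H(A_R\mid W_1)+H(A_n\mid W_1,Z_R).
\end{align*}
Each of the last two terms may be evaluated under request $2$. By Han's inequality, the average of the first over $R$ is at least $(T/N)H(A\mid W_1)\ge TL/N$. By subadditivity and recovery, the second sums over $n\notin R$ to at least $H(W_2\mid Z_R)$. Average over $R$, over $n$ and over the two orders of the files. This gives
\[
D\ge1+\frac TN+\frac{\beta}{(N-T)\binom NT},\qquad\beta=\sum_{|S|\le N-T}\alpha_S,
\]
since every label counted in $\beta$ avoids some $R$. By \eqref{eq:storage}, $(1-\beta)(N-T+1)\le N-T$. So $\beta\ge1/(N-T+1)$ for every placement, and $D^*>1+T/N$.
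\end{IEEEproof}

Table~\ref{tab} compares the bounds with projection for threefold replication and pairwise collusion. Here Theorem~\ref{th:main}(b) reads $D^*\le3-3/(F+2)$, while projection costs $3-3(2/3)^F$. By Theorem~\ref{th:known}, the slow convergence needs both collusion and a storage constraint.

\begin{table}[h]
\caption{Download cost for $t=3$, $T=2$ and $N\ge4$}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$F$&2&5&10&20&50\\
\hline
Projection&1.667&2.605&2.948&2.999&3.000\\
\hline
Proposed&1.500&2.571&2.750&2.864&2.942\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For $T<t$, the asymptotic capacity of PIR from uncoded, storage constrained, $T$-colluding servers is $1-T/t$, and no choice of design or number of servers improves it. For $2\le T<t<N$, however, projection misses the capacity for every finite $F\ge2$, by an amount of order $1/F$ when $N$ is fixed.

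The exact capacity in this range remains open, except for two files with $t\ge N-T+1$. The constant in the $1/F$ term is also open, as is whether that term can be bounded by $O(1/F)$ uniformly in $N$. Our protocols approach their stated costs as the field grows, and it would be useful to attain them over small fields.

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995, pp. 41--50.
\bibitem{sj17} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{sj18} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 2361--2370, 2018.
\bibitem{attia} M. A. Attia, D. Kumar and R. Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1805.04104.
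\bibitem{woolsey} N. Woolsey, R.-R. Chen and M. Ji, ``A new design of private information retrieval for storage constrained databases,'' arXiv:1901.07490, 2019.
\bibitem{zhu} J. Zhu, Q. Yan, X. Tang and Y. Miao, ``Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization,'' arXiv:2102.08058, 2021.
\bibitem{ss} M. Shrivastava and P. Sarvepalli, ``Capacity achieving uncoded PIR protocol based on combinatorial designs,'' arXiv:2103.09804, 2021.
\bibitem{fghk} R. Freij-Hollanti, O. Gnilke, C. Hollanti and D. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' arXiv:1611.02062, 2016.
\bibitem{sjmds} H. Sun and S. A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
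\bibitem{holzbaur} L. Holzbaur, R. Freij-Hollanti, J. Li and C. Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552, 2019.
\bibitem{sunzhang} R. Sun and Y. Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412, 2026.
\bibitem{jj} Z. Jia and S. A. Jafar, ``On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph-based replicated storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{dau} S. H. Dau, W. Song and C. Yuen, ``On the existence of MDS codes over small fields with constrained generator matrices,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{agm} N. Alon, O. Goldreich and Y. Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' \emph{Inf. Process. Lett.}, vol. 88, 2003.
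\end{thebibliography}

\end{document}
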